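# A simple hardness proof for topic assignment in 0–1 data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seppänen, Bingham and Mannila stated that it is NP-complete to decide whether some choice of active topics gives a 0–1 vector at least a prescribed probability. We derive this theorem from the inequality $y(1-y)\le 1/4$. The reduction writes down the incidence matrix of a set system twice, and observes ones in the first copy and zeros in the second. The likelihood then attains its upper bound precisely at the exact covers. No variable or clause gadgets are needed, and no bound on the number of active topics. The proof also avoids a faulty step in the original argument.

## 1 Introduction

A topic model explains a 0–1 vector, such as the set of words in a document, by a collection of hidden causes called *topics*. Each active topic may turn on some of the attributes. Even when all parameters of the model are known, one still has to decide which topics were active in a given vector. Seppänen, Bingham and Mannila [1, Theorem 1] stated that the decision version of this task is NP-complete.

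In this paper we give a short proof of their theorem. Consider two attributes that the model treats identically, and suppose that one is observed to be 1 and the other 0. Like one head and one tail, this observation is best explained by a fair coin. If each relevant topic turns an attribute on with probability $1/2$, the coin is fair precisely when one of these topics is active. The pair thus expresses the constraint "exactly one", which is all that the exact cover problem requires.

We begin with the earlier work. The closest is the argument in [1], a reduction from SAT with a topic for each literal and an attribute for each variable and each clause. The attributes force the active topics to form a cover, and the threshold is meant to limit the size of the cover. A counting argument then recovers a truth assignment. The step that limits the size fails as written, though it can be repaired; see Section 3.

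The model is also known as a two-layer noisy-OR network [2]. In medical diagnosis, Reggia, Nau and Wang [3] treated explanations as small set covers, and Heckerman [4] used the fact that the probability of an absent finding factorizes over the causes. Miettinen [5] studied the hardness of covering positive elements while avoiding negative ones. The idea that observed ones demand coverage while observed zeros penalize it is therefore old. What we add is to give a one and a zero the same parameters, so that the two effects balance separately at each element. We have not found this reduction in the literature.

Cooper [6] and Shimony [7] proved NP-hardness of inference and of finding most probable assignments in Bayesian networks, and Sontag and Roy [8] proved related results for latent Dirichlet allocation. We use none of these results. Our only external ingredient is the NP-completeness of exact cover [9], and even that can be replaced by SAT.

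Section 2 recalls the model and states the theorem. Section 3 contains the reduction and compares it with the earlier approach, and Section 4 concludes. The routine checks on running time are in the Appendix.

## 2 Topic Models

We use the notation of [1]. A *$k$-topic model* $\mathcal T$ on a set $U$ of $n$ attributes consists of a vector $\boldsymbol s\in[0,1]^k$ and a matrix $\mathbf Q\in[0,1]^{k\times n}$. No sums are constrained to equal 1. Topic $i$ is active with probability $s_i$, and an active topic $i$ generates attribute $A$ with probability $Q_{i,A}$. All these choices are independent. In the data vector $\boldsymbol x$, we have $x_A=1$ if some topic generates $A$, and $x_A=0$ otherwise.

A *topic assignment* is a vector $\boldsymbol t\in\{0,1\}^k$ indicating the active topics. Given $\boldsymbol t$, attribute $A$ is 0 with probability

$$y_A=\prod_{i:\,t_i=1}(1-Q_{i,A}),$$

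and so

$$P(\boldsymbol x\mid\boldsymbol t,\mathcal T)=\prod_{A:\,x_A=1}(1-y_A)\prod_{A:\,x_A=0}y_A. \tag{1}$$

As usual, numbers in the input are rationals with numerator and denominator written in binary.

**Theorem 1 (stated in [1]).** *It is* NP*-complete to decide, for an input consisting of a topic model $\mathcal T$, one data vector $\boldsymbol x$ and a threshold $\rho$, whether $P(\boldsymbol x\mid\boldsymbol t,\mathcal T)\ge\rho$ for some topic assignment $\boldsymbol t$.*

The hardness comes from Proposition 1 below, and the proof is completed in the Appendix.

## 3 Using Twin Attributes

An instance of EXACT COVER consists of an $m$-element set $E$ and subsets $S_1,\dots,S_k\subseteq E$. The question is whether some of the subsets form an *exact cover*, meaning that every element of $E$ lies in exactly one chosen subset. Karp [9] proved that this problem is NP-complete.

Take one topic for each set $S_i$, and two *twin* attributes $A_e,B_e$ for each element $e\in E$. Put

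$$Q_{i,A_e}=Q_{i,B_e}=\begin{cases}1/2,& e\in S_i,\\ 0,& e\notin S_i,\end{cases}\qquad x_{A_e}=1,\qquad x_{B_e}=0.$$

The vector $\boldsymbol s$ does not occur in (1), so it can be arbitrary; for definiteness let all $s_i=1/2$.

**Proposition 1.** *Every assignment $\boldsymbol t$ satisfies $P(\boldsymbol x\mid\boldsymbol t,\mathcal T)\le 4^{-m}$, with equality if and only if the sets $S_i$ with $t_i=1$ form an exact cover.*

*Proof.* Let $c_e$ be the number of active topics $i$ with $e\in S_i$. Then $y_{A_e}=y_{B_e}=2^{-c_e}$, and (1) becomes

$$P(\boldsymbol x\mid\boldsymbol t,\mathcal T)=\prod_{e\in E}2^{-c_e}\bigl(1-2^{-c_e}\bigr).$$

For $y\in[0,1]$ we have $0\le y(1-y)\le 1/4$, and the upper bound is attained only at $y=1/2$. Hence the product is at most $4^{-m}$, with equality if and only if $c_e=1$ for every $e$. ☐

This is the entire correctness proof of the reduction, in both directions.

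Two other readings of the theorem are suggested by [1], and the same instances cover both. First, the proof there refers to the topic probabilities, which suggests the joint probability of $\boldsymbol x$ and $\boldsymbol t$. In our model $P(\boldsymbol x,\boldsymbol t\mid\mathcal T)=2^{-k}P(\boldsymbol x\mid\boldsymbol t,\mathcal T)$, so the threshold $2^{-k}4^{-m}$ gives the following.

**Corollary 1.** *Theorem 1 also holds with $P(\boldsymbol x,\boldsymbol t\mid\mathcal T)$ in place of $P(\boldsymbol x\mid\boldsymbol t,\mathcal T)$.*

Second, the word "exceeds" in [1] could be read strictly. A factor with $c_e\ne1$ is at most $3/16$, so the threshold $\frac34\cdot4^{-m}$ handles this case.

**Corollary 2.** *Theorem 1 also holds with $>\rho$ in place of $\ge\rho$.*

We now compare the proof with the argument in the text of [1] available to us. For a formula with $r\ge1$ variables, that construction has $2r$ topics of probability $1/2$, a 0–1 matrix $\mathbf Q$, an all-ones data vector and the threshold $2^{-r}$. It relies on the claim that an assignment reaching the threshold has at most $r$ active topics. However, activating all topics gives $P(\boldsymbol x\mid\boldsymbol t,\mathcal T)=1$, even for the unsatisfiable formula $V\wedge\neg V$. Passing to the joint probability does not help, because all assignments have the same prior probability $4^{-r}$.

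One can repair this by adding an attribute that is observed to be 0 and that every topic generates with probability $1/2$. Each active topic then costs a factor $1/2$. The same device gives a reduction from minimum set cover, in the spirit of [3], which is the shortest alternative we know. Both versions combine two mechanisms: attributes that enforce covering, and a global counter that is compared with a budget encoded in $\rho$. The SAT version also needs the counting argument. Proposition 1 uses one local mechanism and one nonzero parameter value. It has no counter and no budget, and its threshold is just $2^{-n}$, the probability of $\boldsymbol x$ under fair coin flips.

The counting argument has not merely been moved into Karp's theorem, since twins remove it even if we start from SAT. As in [1], take a topic for each literal, and for each clause an attribute that is observed to be 1 and is generated with probability 1 by the literals of the clause. For each variable, take twins that are observed to be 1 and 0 and are generated with probability $1/2$ by each of its two literals. All other entries of $\mathbf Q$ are 0. A pair of twins contributes at most $1/4$ to (1), with equality precisely when exactly one of the two literals is active. A clause contributes 1 if it contains an active literal, and 0 otherwise. Thus the likelihood reaches $4^{-r}$ if and only if the active literals form a satisfying truth assignment.

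## 4 Concluding Remarks

We showed that two identically generated attributes with opposite observed values express an "exactly one" constraint, and that the NP-hardness of topic assignment follows at once. The problem stays hard when every entry of $\mathbf Q$ is $0$ or $1/2$ and the threshold is $2^{-n}$.

Like the original theorem, this is a worst-case statement about one vector and a known model. It does not settle how hard the task is for vectors sampled from the model, or when the model itself can be learned from data.

## Appendix

*Proof of Theorem 1.* For membership in NP, guess $\boldsymbol t$, evaluate (1) exactly and compare the result with $\rho$. This takes $O(kn)$ arithmetic operations. Each entry of $\mathbf Q$ is used at most once, so every intermediate value in (1) is a fraction in $[0,1]$ whose denominator divides the product of the denominators in $\mathbf Q$. All numbers therefore have polynomial length.

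For hardness, map an instance of EXACT COVER to the model and data vector of Proposition 1, with $\rho=4^{-m}$. The output has $O(km)$ bits and is computed in polynomial time. By Proposition 1, some assignment reaches $\rho$ if and only if an exact cover exists. ☐
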